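# SPOQ Convergence without the Kurdyka-Łojasiewicz Inequality: a Short Proof by Talweg Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed $\ell_p$-over-$\ell_q$ (SPOQ) penalties promote sparsity at the price of nonconvexity. Cherni, Chouzenoux, Duval and Pesquet minimize them with a trust-region variable metric forward-backward algorithm, and their main theorem states that its iterates converge to a critical point. Their argument combines explicit Hessian estimates, the nonsmooth Kurdyka-Łojasiewicz inequality and an external convergence theorem. We give a short proof that needs none of the three. Each iterate is compared with a point of least slope on its own level set. One quadratic inequality bounds the steps of the algorithm by the displacements of these points, which are summable because their coordinates are bounded and piecewise monotone. The proof covers all real exponents $p\in\,]0,2[$ and $q\ge2$, with exact or inexact proximal steps.

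**Index Terms:** Majorize-minimize method, nonconvex optimization, norm ratio, o-minimality, sparsity, talweg.

## I. Introduction and background

### A. Minimizing penalties with norm ratios

Ratios of norms measure sparsity independently of scale. A smoothed logarithmic $\ell_1$-over-$\ell_2$ ratio was proposed in [2] for blind deconvolution. Cherni *et al.* [1] extended it to the SPOQ family. To minimize it, they added a trust-region (TR) loop to the variable metric forward-backward (VMFB) method of [3]. A block alternating version followed in [4].

The convergence theorem [1, Theorem 1] is obtained in three stages. Hessian estimates give a Lipschitz constant and a local quadratic majorant. The Kurdyka-Łojasiewicz (KL) inequality [5], [6] is then invoked. Finally, [3, Theorem 4.1] turns descent into convergence, following the scheme of [7].

The most concise complete treatment of the last two stages that we know is due to Lewis and Tian [8]. It builds a concave desingularizing function from a smooth selected curve, and passes to nonsmooth objectives by stratification. It then makes the inequality uniform over the cluster points, and telescopes.

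### B. Points of least slope

A *talweg* selects, on each level set of a function, a point where the slope is minimal or nearly so. The idea underlies Kurdyka's proof of his inequality [5]. D'Acunto and Kurdyka [9] use it to bound the length of continuous gradient trajectories. Bolte, Daniilidis, Ley and Mazet [10] characterize the KL inequality for semiconvex functions through talwegs of finite length. These works are the closest to ours, and we borrow the talweg from them. They differentiate along it, whereas we only compare two of its points at a time.

### C. Contribution and outline

Our main step is inequality (11), which links the iterates directly to the talweg. We have not seen it used in earlier work. It requires no desingularizing function, stratification or study of cluster points, and not even continuity of the talweg. We also replace the Hessian estimates with a one-variable Taylor bound.

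Apart from elementary calculus and convexity, the only imported result is the piecewise monotonicity of definable functions of one variable (Fact 1). The KL route relies on that result as well.

Section II sets up the problem and gives the majorant. Section III describes the algorithm and proves its convergence. Section IV concludes.

## II. Problem formulation

### A. Sparse signal reconstruction

As in [1], the problem is to

$$\underset{\mathbf x\in\mathbb R^N}{\text{minimize}}\quad\Omega(\mathbf x)=\Psi(\mathbf x)+\Phi(\mathbf x),\qquad\Phi=\Theta+\iota_{\mathcal C}.$$

Here $\iota_{\mathcal C}$ is the indicator function of a compact convex set $\mathcal C$. The data fidelity term $\Theta:\mathbb R^N\to\,]-\infty,+\infty]$ is convex and lower semicontinuous, and $\operatorname{dom}\Phi\neq\varnothing$.

We write $\|\cdot\|$ for the Euclidean norm, $\ell_q$ for the $q$-norm, and $\|\mathbf h\|_{\boldsymbol A}^2=\mathbf h^\top\boldsymbol A\mathbf h$.

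### B. SPOQ penalty

Fix $p\in\,]0,2[$, $q\in[2,+\infty[$ and $(\alpha,\beta,\eta)\in\,]0,+\infty[^3$. Set

$$f(\mathbf x)=\beta^p+\sum_{n=1}^N\Big((x_n^2+\alpha^2)^{p/2}-\alpha^p\Big),\qquad g(\mathbf x)=\Big(\eta^q+\sum_{n=1}^N|x_n|^q\Big)^{1/q}.$$

The SPOQ penalty is

$$\Psi=\Psi_1-\Psi_2,\qquad\Psi_1=\tfrac1p\log f,\qquad\Psi_2=\log g.$$

### C. Mathematical properties

*1) Gradient and subgradients.* Since $f\ge\beta^p$, $g\ge\eta$ and $q\ge2$, the function $\Psi$ is of class $C^2$. Its gradient is therefore $L$-Lipschitz on the compact convex set $\mathcal C$, for some $L>0$ whose value plays no role.

Let $\partial\Phi$ be the convex subdifferential, which is empty outside $\operatorname{dom}\Phi$. Then $\partial\Omega=\nabla\Psi+\partial\Phi$ is the usual limiting subdifferential of $\Omega$, and $\mathbf x$ is *critical* when $\mathbf 0\in\partial\Omega(\mathbf x)$.

Adding the subgradient inequality for $\Phi$ to Taylor's inequality for $\Psi$ gives, for all $\mathbf x,\mathbf z\in\operatorname{dom}\Phi$ and $\mathbf v\in\partial\Omega(\mathbf x)$,

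$$\Omega(\mathbf x)-\Omega(\mathbf z)\le\|\mathbf v\|\,\|\mathbf z-\mathbf x\|+\frac L2\|\mathbf z-\mathbf x\|^2.\tag{1}$$

*2) Majorization property.* For $\rho\ge0$, the trust region and the metric of [1] are

$$\overline{\mathcal B}_{q,\rho}=\{\mathbf x\mid\ell_q(\mathbf x)\ge\rho\},\qquad\boldsymbol A_{q,\rho}(\mathbf x)=\frac{q-1}{(\eta^q+\rho^q)^{2/q}}\boldsymbol I_N+\operatorname{Diag}\big((\omega_n(\mathbf x))_{1\le n\le N}\big),$$

where $\omega_n(\mathbf x)=(x_n^2+\alpha^2)^{p/2-1}/f(\mathbf x)$. The following majorant is stated in [1, Proposition 2(ii)].

**Proposition 1.** For every $\rho\ge0$ and all $\mathbf x,\mathbf z\in\overline{\mathcal B}_{q,\rho}$,

$$\Psi(\mathbf z)\le\Psi(\mathbf x)+(\mathbf z-\mathbf x)^\top\nabla\Psi(\mathbf x)+\tfrac12\|\mathbf z-\mathbf x\|^2_{\boldsymbol A_{q,\rho}(\mathbf x)}.\tag{2}$$

*Proof.* See Appendix A. ∎

## III. Minimization algorithm

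### A. Preliminaries

A subset of $\mathbb R^m$ is called *definable* if it is described by a finite formula built from real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over real variables. A function is definable if its graph is. Semi-algebraic functions, the logarithm and real powers are definable, hence so is $\Psi$.

Wilkie [11] proved that these sets form an o-minimal structure. The monotonicity theorem [12, Chapter 3, (1.2)] therefore applies, and we need only the following part of it.

**Fact 1.** Let $T\subset\mathbb R$ and let $\varphi:T\to\mathbb R$ be definable. Then $T$ can be partitioned into finitely many points and intervals, on each of which $\varphi$ is monotone (possibly constant).

### B. Trust-region algorithm

Fix $\mathbf x_0\in\operatorname{dom}\Phi$, a number $B\ge1$ of trials, and positive stepsizes $(\gamma_k)_{k\in\mathbb N}$. At iteration $k$, we allow any radii such that

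$$0\le\rho_{k,i}\le\ell_q(\mathbf x_k)\quad(1\le i\le B),\qquad\rho_{k,B}=0.\tag{3}$$

We set $\boldsymbol A_{k,i}=\boldsymbol A_{q,\rho_{k,i}}(\mathbf x_k)$.

**Algorithm 1 (TR-VMFB).** At iteration $k$, compute for $i=1,\dots,B$ the forward-backward step

$$\mathbf z_{k,i}=\underset{\mathbf z\in\mathbb R^N}{\operatorname{argmin}}\ \Phi(\mathbf z)+(\mathbf z-\mathbf x_k)^\top\nabla\Psi(\mathbf x_k)+\frac1{2\gamma_k}\|\mathbf z-\mathbf x_k\|^2_{\boldsymbol A_{k,i}}.\tag{4}$$

Stop at the first $i$ such that $\mathbf z_{k,i}\in\overline{\mathcal B}_{q,\rho_{k,i}}$, and set $\mathbf x_{k+1}=\mathbf z_{k,i}$.

**Algorithm 2 (inexact form).** Fix $\kappa>0$. Proceed as in Algorithm 1, but replace (4) with any point $\mathbf z_{k,i}=\mathbf x_k+\mathbf h$ such that, for some $\mathbf r\in\partial\Phi(\mathbf z_{k,i})$,

$$\Phi(\mathbf z_{k,i})+\mathbf h^\top\nabla\Psi(\mathbf x_k)+\gamma_k^{-1}\|\mathbf h\|^2_{\boldsymbol A_{k,i}}\le\Phi(\mathbf x_k),\tag{5}$$

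$$\|\nabla\Psi(\mathbf x_k)+\mathbf r\|\le\kappa\|\mathbf h\|_{\boldsymbol A_{k,i}}.\tag{6}$$

**Remark 1.** Condition (3) says that $\mathbf x_k$ lies in every trial region and that the last region is $\mathbb R^N$. Both properties are asserted and used in [1], where an initial radius is repeatedly multiplied by $\theta\in\,]0,1[$ before the final trial at radius $0$. That initial radius is printed as $\ell_q^q(\mathbf x_k)$, and must be read as $\ell_q(\mathbf x_k)$ for the first property to hold. This reading is necessary: Appendix B shows that the iterates can cycle if the root is omitted.

### C. Convergence analysis

We keep the assumption of [1].

**Assumption 1.** There are positive constants $\underline\gamma,\overline\gamma,\underline\nu,\overline\nu$ such that, for all $k$ and $i$,

$$\underline\gamma\le\gamma_k\le2-\overline\gamma,\qquad\underline\nu\boldsymbol I_N\preceq\boldsymbol A_{k,i}\preceq\overline\nu\boldsymbol I_N.$$

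The first two lemmas are the standard forward-backward computations [1], [3], [7], which we include in full.

**Lemma 1.** Under Assumption 1, Algorithm 1 is an instance of Algorithm 2 with $\kappa=\sqrt{\overline\nu}/\underline\gamma$.

*Proof.* Let $\mathbf h=\mathbf z_{k,i}-\mathbf x_k$. Optimality in (4) gives

$$\mathbf r=-\nabla\Psi(\mathbf x_k)-\gamma_k^{-1}\boldsymbol A_{k,i}\mathbf h\in\partial\Phi(\mathbf z_{k,i}).$$

The subgradient inequality $\Phi(\mathbf z_{k,i})-\mathbf r^\top\mathbf h\le\Phi(\mathbf x_k)$ is (5). The bound $\|\boldsymbol A_{k,i}\mathbf h\|\le\sqrt{\overline\nu}\,\|\mathbf h\|_{\boldsymbol A_{k,i}}$ gives (6). ∎

For a sequence generated by Algorithm 2, write

$$t_k=\Omega(\mathbf x_k),\qquad d_k=\|\mathbf x_{k+1}-\mathbf x_k\|,\qquad\mu=\underline\nu\,\overline\gamma/4,\qquad\lambda=L+\kappa\sqrt{\overline\nu}.$$

**Lemma 2.** Under Assumption 1, for every $k\in\mathbb N$,

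$$\mu d_k^2\le t_k-t_{k+1},\tag{7}$$

and there exists $\mathbf v_{k+1}\in\partial\Omega(\mathbf x_{k+1})$ such that

$$\|\mathbf v_{k+1}\|\le\lambda d_k.\tag{8}$$

*Proof.* Let $i$ be the accepted trial. Both $\mathbf x_k$ and $\mathbf x_{k+1}$ belong to $\overline{\mathcal B}_{q,\rho_{k,i}}\cap\operatorname{dom}\Phi$. Adding (2) and (5) yields

$$t_k-t_{k+1}\ge\big(\gamma_k^{-1}-\tfrac12\big)\|\mathbf x_{k+1}-\mathbf x_k\|_{\boldsymbol A_{k,i}}^2\ge\mu d_k^2.$$

For (8), take $\mathbf v_{k+1}=\nabla\Psi(\mathbf x_{k+1})+\mathbf r$, and use (6) with the Lipschitz continuity of $\nabla\Psi$ on $\mathcal C$. ∎

We now construct the talweg, which does not depend on the algorithm. Let

$$\mathcal G=\{(\mathbf x,\mathbf v,t)\mid\mathbf v\in\partial\Omega(\mathbf x),\ t=\Omega(\mathbf x)\}\subset\mathcal C\times\mathbb R^N\times\mathbb R,$$

and let $T$ be the projection of $\mathcal G$ onto its last coordinate.

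**Lemma 3.** The set $\mathcal G$ is closed. If $\Phi$ is semi-algebraic, one can select $(\mathbf u(t),\mathbf w(t),t)\in\mathcal G$ for every $t\in T$ so that:

(i) $\|\mathbf w(t)\|\le\|\mathbf v\|$ whenever $(\mathbf x,\mathbf v,t)\in\mathcal G$;

(ii) there is $V<+\infty$ such that $\sum_k\|\mathbf u(s_{k+1})-\mathbf u(s_k)\|\le V$ for every nonincreasing sequence $(s_k)$ in $T$.

*Proof.* Let $(\mathbf x,\mathbf v,t)$ be a limit of points of $\mathcal G$. Passing to the limit in their subgradient inequalities gives

$$(\forall\mathbf z\in\mathbb R^N)\qquad\Phi(\mathbf z)\ge t-\Psi(\mathbf x)+(\mathbf v-\nabla\Psi(\mathbf x))^\top(\mathbf z-\mathbf x).\tag{9}$$

The choice $\mathbf z=\mathbf x$ gives $\Omega(\mathbf x)\ge t$, and lower semicontinuity gives $\Omega(\mathbf x)\le t$. Hence $\Omega(\mathbf x)=t$, and (9) says that $\mathbf v\in\partial\Omega(\mathbf x)$. Thus $\mathcal G$ is closed.

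Fix $t\in T$. The pairs $(\mathbf x,\mathbf v)$ with $(\mathbf x,\mathbf v,t)\in\mathcal G$ form a nonempty closed subset of $\mathcal C\times\mathbb R^N$. Those minimizing $\|\mathbf v\|$ therefore form a nonempty compact set. Let $(\mathbf u(t),\mathbf w(t))$ be its lexicographically smallest element. Then (i) holds.

The relation $\mathbf r\in\partial\Phi(\mathbf x)$ and the above minimality conditions are all expressed by quantified inequalities between definable functions. So each coordinate of $\mathbf u$ is definable. By Fact 1, it is monotone on each of finitely many points and intervals partitioning $T$, say $J$ of them.

A nonincreasing sequence changes piece at most $J-1$ times. The coordinate varies by at most $\operatorname{diam}\mathcal C$ in total within each piece, and by at most $\operatorname{diam}\mathcal C$ at each change. Summing over the $N$ coordinates gives (ii). ∎

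**Theorem 1.** Let $\Phi$ be semi-algebraic and let Assumption 1 hold. Every sequence $(\mathbf x_k)_{k\in\mathbb N}$ generated by Algorithm 1 or Algorithm 2 converges to a critical point of $\Omega$. Moreover, with $c=1+\lambda/\mu$,

$$\sum_{k=0}^{+\infty}\|\mathbf x_{k+1}-\mathbf x_k\|\le2\operatorname{diam}\mathcal C+2cV.\tag{10}$$

*Proof.* By Lemma 1, it suffices to treat Algorithm 2. By Lemma 2, $(t_k)_{k\ge1}$ is a nonincreasing sequence in $T$. For $k\ge1$, set

$$\mathbf u_k=\mathbf u(t_k),\qquad e_k=\|\mathbf u_{k+1}-\mathbf u_k\|.$$

Lemma 3 and (8) give $\sum_{k\ge1}e_k\le V$ and $\|\mathbf w(t_k)\|\le\|\mathbf v_k\|\le\lambda d_{k-1}$.

The points $\mathbf u_k$ and $\mathbf x_k$ have the same objective value, so the decrease in (7) can be measured between $\mathbf u_k$ and $\mathbf u_{k+1}$. Applying (1) to these two points, we get

$$\mu d_k^2\le\Omega(\mathbf u_k)-\Omega(\mathbf u_{k+1})\le\lambda d_{k-1}e_k+\frac L2e_k^2\le\mu\Big(\frac{d_{k-1}}2+c\,e_k\Big)^2,\tag{11}$$

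where the last step uses $\mu c^2\ge\mu c\ge\lambda\ge L$. Hence $2d_k\le d_{k-1}+2c\,e_k$. Summing over $1\le k\le K$ gives

$$\sum_{k=1}^Kd_k\le d_0+2cV$$

for every $K$. Since $d_0\le\operatorname{diam}\mathcal C$, this proves (10).

Consequently, $(\mathbf x_k)$ converges to some $\hat{\mathbf x}$, and $\mathbf v_k\to\mathbf 0$ by (8). The sequence $(t_k)$ also converges, because the lower semicontinuous function $\Omega$ is bounded below on $\mathcal C$. As $(\mathbf x_k,\mathbf v_k,t_k)\in\mathcal G$ and $\mathcal G$ is closed, $\mathbf 0\in\partial\Omega(\hat{\mathbf x})$. ∎

## IV. Conclusion

The convergence of TR-VMFB follows from comparing its iterates with the points of least slope at the same levels. The length bound (10), which does not involve the starting point, comes with the same argument.

The comparison uses only definability, compactness, the descent properties (7) and (8), and the decomposition of $\Omega$ into a smooth term and a convex term. It therefore applies to other forward-backward schemes with these features. The KL inequality remains useful for objectives that violate (1), and for convergence rates.

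## Appendix A: Proof of Proposition 1

Set $\mathbf h=\mathbf z-\mathbf x$.

The numerator is handled by the classical half-quadratic concavity argument [13], as in [1], [2]. We have $\Psi_1(\mathbf x)=F(x_1^2,\dots,x_N^2)$, where

$$F(\mathbf s)=\frac1p\log\Big(\beta^p+\sum_{n=1}^N\big((s_n+\alpha^2)^{p/2}-\alpha^p\big)\Big).$$

Since $p<2$, the argument of the logarithm is positive and concave on $[0,+\infty[^N$, so $F$ is concave there. Its partial derivatives at $(x_1^2,\dots,x_N^2)$ are $\omega_n(\mathbf x)/2$. The tangent inequality, with $z_n^2-x_n^2=2x_nh_n+h_n^2$, reads

$$\Psi_1(\mathbf z)\le\Psi_1(\mathbf x)+\mathbf h^\top\nabla\Psi_1(\mathbf x)+\frac12\sum_{n=1}^N\omega_n(\mathbf x)h_n^2.\tag{12}$$

For the denominator, note that $g(\mathbf x)$ is the $q$-norm of $(\eta,\mathbf x)\in\mathbb R^{N+1}$. Convexity, the triangle inequality and $q\ge2$ give

$$g(\mathbf z)-g(\mathbf x)\ge\mathbf h^\top\nabla g(\mathbf x),\qquad|g(\mathbf z)-g(\mathbf x)|\le\ell_q(\mathbf h)\le\|\mathbf h\|.$$

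Both $g(\mathbf x)$ and $g(\mathbf z)$ lie in $[R,+\infty[$, where $R=(\eta^q+\rho^q)^{1/q}$. On this interval, the second derivative of $-\log$ is at most $R^{-2}$. Hence

$$\Psi_2(\mathbf x)-\Psi_2(\mathbf z)\le-\frac{g(\mathbf z)-g(\mathbf x)}{g(\mathbf x)}+\frac{(g(\mathbf z)-g(\mathbf x))^2}{2R^2}\le-\mathbf h^\top\nabla\Psi_2(\mathbf x)+\frac{\|\mathbf h\|^2}{2R^2}.\tag{13}$$

Adding (12) and (13), and using $q-1\ge1$, gives (2). ∎

**Remark 2.** In [1, Appendix B], the descent lemma is applied with a Hessian bound established on $\overline{\mathcal B}_{q,\rho}$. This set is not convex in general, so the segment $[\mathbf x,\mathbf z]$ may leave it. Inequality (13) avoids the issue, since Taylor's formula is applied on an interval of values of $g$. It also shows that Proposition 1 and Theorem 1 still hold when the factor $q-1$ in the metric is replaced with $1$.

## Appendix B: Necessity of the root in the initial radius

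This example supports Remark 1 and is not used in the proof of Theorem 1. Take

$$N=1,\quad p=1,\quad q=2,\quad\eta=1,\quad\alpha=\beta=10^4,\quad\mathcal C=[100,10^4],\quad\Theta(x)=x/102,$$

with $B=3$, $\theta=1/196$ and $\gamma_k\equiv1.9$. Without the root, the trial radii at $x$ are $x^2$, $x^2/196$ and $0$. The function $\Phi$ is semi-algebraic and Assumption 1 holds.

The trial point $z$ for radius $\rho$ is the projection of $x-1.9\,s/A$ onto $\mathcal C$, where

$$s=\frac1{102}+\frac x{x^2+10^8}-\frac x{x^2+1},\qquad A=\frac1{1+\rho^2}+\frac1{x^2+10^8}.$$

It is accepted when $z\ge\rho$.

At $x=100$, the first trial has $s<-1.9\times10^{-4}$ and $A<2\times10^{-8}$. It returns $z=10^4=\rho$ and is accepted.

For $x\in[139,10^4]$, we have $0.0026<s<0.01$, so every trial point satisfies $z<x$.

- The first trial is rejected, and so is the second when $x>196$.
- When $x\le196$, the second trial has $A\le1.001/\rho^2$, whence $1.9\,s/A\ge47(x/139)^4>x-100$. It returns $z=100$, which is accepted exactly when $x\le140$.
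- The third trial has $1\le A\le2$, so it decreases $x$ by an amount between $0.002$ and $0.02$.

Starting from $x_0=100$, the iterates thus jump to $10^4$, decrease until they enter $]139,140]$, and return to $100$. The sequence is periodic and does not converge.

## References

[1] A. Cherni, E. Chouzenoux, L. Duval, and J.-C. Pesquet, "SPOQ $\ell_p$-over-$\ell_q$ regularization for sparse signal recovery applied to mass spectrometry," *IEEE Trans. Signal Process.*, vol. 68, pp. 6070–6084, 2020. arXiv:2001.08496.

[2] A. Repetti, M. Q. Pham, L. Duval, E. Chouzenoux, and J.-C. Pesquet, "Euclid in a taxicab: Sparse blind deconvolution with smoothed $\ell_1/\ell_2$ regularization," *IEEE Signal Process. Lett.*, vol. 22, no. 5, pp. 539–543, 2015.

[3] E. Chouzenoux, J.-C. Pesquet, and A. Repetti, "Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function," *J. Optim. Theory Appl.*, vol. 162, no. 1, pp. 107–132, 2014.

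[4] P. Zheng, E. Chouzenoux, and L. Duval, "PENDANTSS: PEnalized Norm-ratios Disentangling Additive Noise, Trend and Sparse Spikes," arXiv:2301.01514, 2023.

[5] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, no. 3, pp. 769–783, 1998.

[6] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, no. 2, pp. 556–572, 2007.

[7] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[8] A. S. Lewis and T. Tian, "The complexity of first-order optimization methods from a metric perspective," arXiv:2305.03208, 2023.

[9] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

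[10] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, no. 6, pp. 3319–3363, 2010.

[11] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, no. 4, pp. 1051–1094, 1996.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, pp. 367–383, 1992.
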